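# Over-the-Air Estimation of Sparse Models: A Short Proof by Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, self-contained proof of the risk bounds of Lee, Barnes, Zhan and Özgür for estimating sparse Gaussian location and sparse product Bernoulli models over a Gaussian multiple-access channel (MAC). The schemes, hypotheses and exponents are unchanged, and the constants are explicit. The original analysis rests on the stable recovery theorem of Candès, Romberg and Tao, which is proved by sorting the decoding error into blocks. We instead write the error as the mean of a random sparse vector, sampling only the coordinates outside the support of the signal. One variance computation then gives stable recovery, under a weaker hypothesis, and both risk bounds follow from Markov's inequality.**

## I. Introduction

Suppose that $n$ nodes each hold a sample from a distribution $p_\theta$, and that a server listening to them over a shared wireless channel wants to learn $\theta\in\mathbb{R}^d$. The channel adds whatever the nodes transmit, so it can compute a sample mean on the server's behalf [2]. Done directly, this costs one channel use per coordinate.

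Lee, Barnes, Zhan and Özgür [1] showed that sparse models can be estimated with fewer channel uses. Their nodes multiply the samples by a common restricted isometry matrix, and their server decodes by $\ell_1$ minimization. The main results, Theorems 2 and 3 of [1], bound the risk of this scheme in a Gaussian and a Bernoulli model. The first is derived from the stable recovery theorem of [3] and two lemmas stated without proof. The proof of the second is only outlined.

The substantial step is stable recovery. The restricted isometry hypothesis concerns sparse vectors, whereas the decoding error need not be sparse. The standard proofs [3], [4] therefore sort the entries of the error, cut them into blocks, and compare each block with the one before.

In this paper, we replace that argument with the formula for the variance of an average. We keep the error as it is on the $k$ coordinates where the signal is supported, and replace the rest by an average of $3k$ random one-sparse vectors. The result is unbiased and $4k$-sparse, so the hypothesis applies to it directly, and taking expectations finishes the proof. We obtain both theorems of [1] in full, along with the power constraints, without quoting any recovery or concentration theorem.

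The sampling device is Maurey's empirical method [5]. Oliveira [6, Lemma 5.1] and Lecué and Mendelson [7, Lemma 2.7] used it to extend lower bounds on quadratic forms from sparse vectors to all vectors, and theirs is the argument closest to ours. Rudelson and Zhou [8, Sec. 2] had earlier combined Maurey's method with a split into leading and remaining coordinates. Our contribution is to combine such a split with the second-moment computation, which both shortens that computation and makes it strong enough for the hypothesis of [1]. The passage from recovery to risk follows the plan of [1].

Section II sets up the models, and Section III states the recovery bound. Sections IV and V give the schemes and their risk bounds. Section VI compares the argument with earlier ones, and Section VII contains all proofs.

## II. Problem formulation

We work in the setting of [1]. The samples $U_1,\dots,U_n$ are i.i.d. from $p_\theta$, and $\bar U\triangleq\frac1n\sum_iU_i$ is their mean. Sender $i$ maps $U_i$ to a vector $X_i\in\mathbb{R}^s$, where $s$ is the number of channel uses. The receiver sees

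$$Y=X_1+\dots+X_n+Z,\qquad Z\sim\mathcal N(0,\sigma_{\mathrm n}^2I_s), \tag{1}$$

with $Z$ independent of the samples. For every $i$ and every admissible $\theta$, the transmissions must meet the power constraint

$$\mathbb{E}_\theta\|X_i\|_2^2\le sP. \tag{2}$$

The risk of an estimate $\hat\theta(Y)$ is $\mathbb{E}_\theta\|\hat\theta-\theta\|_2^2$.

We write $\|x\|_0$ for the size of the support of $x$, and call $x$ *$r$-sparse* when $\|x\|_0\le r$. Fix an integer $0<k<d$. In the **sparse Gaussian location model**, $p_\theta=\mathcal N(\theta,\sigma^2I_d)$ and $\theta$ ranges over

$$\Theta_{\mathrm{SG}}\triangleq\{\theta\in[-B,B]^d:\|\theta\|_0\le k\}.$$

In the **sparse product Bernoulli model**, $p_\theta=\prod_{j=1}^d\mathrm{Bernoulli}(\theta_j)$ and $\theta$ ranges over

$$\Theta_{\mathrm{SB}}\triangleq\{\theta\in[0,1]^d:\|\theta\|_1\le k\}.$$

## III. Compressed sensing: preliminaries

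The *restricted isometry constant* $\delta_r$ of $A\in\mathbb{R}^{s\times d}$ is the least $\delta\ge0$ for which

$$(1-\delta)\|u\|_2^2\le\|Au\|_2^2\le(1+\delta)\|u\|_2^2\quad\text{for all $r$-sparse }u. \tag{3}$$

It is nondecreasing in $r$. Given $y\in\mathbb{R}^s$ and a radius $\varepsilon$, consider the program

$$\text{minimize }\|\tilde x\|_1\quad\text{subject to }\|A\tilde x-y\|_2\le\varepsilon. \tag{4}$$

**Theorem 1.** *Let $r\ge1$ be an integer with $\delta_1+3\delta_{4r}<2$. If $x$ is $r$-sparse and $\|Ax-y\|_2\le\varepsilon$, then every solution $x^\sharp$ of* (4) *satisfies*

$$\|x^\sharp-x\|_2^2\le\frac{12\,\varepsilon^2}{2-\delta_1-3\delta_{4r}}. \tag{5}$$

*In particular, $\|x^\sharp-x\|_2^2\le30\varepsilon^2$ whenever $\delta_{4r}\le0.4$.*

We prove this in Section VII-A. For comparison, [3, Theorem 1] assumes $\delta_{3r}+3\delta_{4r}<2$, and the bound that [1] draws from it has $26^2$ in place of $30$.

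Both schemes have the following form, determined by a matrix $A$, a gain $\alpha$, a radius $\varepsilon$ and a cube $Q=[a,b]^d$.

1) Sender $i$ transmits $X_i=\alpha AU_i$.
2) The receiver finds a solution $\theta^\sharp$ of (4) with
$$y\triangleq\frac{Y}{\alpha n}=A\bar U+\frac{Z}{\alpha n}. \tag{6}$$
3) The receiver clamps each entry of $\theta^\sharp$ to $[a,b]$ and outputs the result as $\hat\theta$.

Ties in (4) may be broken by any measurable rule. If (4) is infeasible, the receiver may output any point of $Q$.

## IV. Gaussian location model

### A. Estimation scheme

The scheme of [1, Sec. IV-A] uses any $A$ with $\delta_{4k}\le0.4$, the cube $Q=[-B,B]^d$, and

$$\alpha\triangleq\frac1{1+\delta_k}\sqrt{\frac{sP}{d(B^2+\sigma^2)\lceil d/k\rceil}}, \tag{7}$$

$$\varepsilon^2\triangleq\frac{2s\sigma^2}{n}(1+\delta_k)^2\left\lceil\frac dk\right\rceil\left[1+\frac{\sigma_{\mathrm n}^2}{nP}\frac ds\left(1+\frac{B^2}{\sigma^2}\right)\right]. \tag{8}$$

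It takes $s=Ck\log(d/k)$, where the absolute constant $C$ is large enough for such matrices to exist. The analysis does not depend on how $A$ is obtained.

**Proposition 1.** *The gain* (7) *meets the power constraint* (2) *on $\Theta_{\mathrm{SG}}$.*

### B. Main result on squared error risk

**Theorem 2** (Theorem 2 of [1])**.** *For every $\theta\in\Theta_{\mathrm{SG}}$, the scheme of Section IV-A has risk*

$$\mathbb{E}_\theta\|\hat\theta-\theta\|_2^2\le C_1\sigma^2\frac dn\log\left(\frac dk\right)\left[1+\frac{\sigma_{\mathrm n}^2}{nP}\frac ds\left(1+\frac{B^2}{\sigma^2}\right)\right]+4B^2d\,e^{-0.15s}, \tag{9}$$

*where one may take $C_1=236\,C$.*

Both statements are proved in Section VII-B. The proof uses only $s\le Ck\log(d/k)$, so rounding $s$ to an integer can be absorbed in $C$.

## V. Product Bernoulli model

### A. Estimation scheme

The scheme of [1, Sec. V-A] uses any $A$ with $\delta_{8nk}<0.4$, the cube $Q=[0,1]^d$, and

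$$\alpha\triangleq\frac{\sqrt{sP}}{(1+\delta_k)\sqrt{4k+1}},\qquad\varepsilon^2\triangleq\frac{2s\sigma_{\mathrm n}^2}{\alpha^2n^2}. \tag{10}$$

The hypothesis on $A$ forces $s\ge\min\{8nk,d\}$, so here the number of channel uses depends on $n$.

**Proposition 2.** *The gain in* (10) *meets the power constraint* (2) *on $\Theta_{\mathrm{SB}}$.*

### B. Main result on squared error risk

**Theorem 3** (Theorem 3 of [1])**.** *For every $\theta\in\Theta_{\mathrm{SB}}$, the scheme of Section V-A has risk*

$$\mathbb{E}_\theta\|\hat\theta-\theta\|_2^2\le\frac kn\left(C_2\frac{\sigma_{\mathrm n}^2}{nP}+2\right)+2d\left(e^{-0.38nk}+e^{-0.15s}\right), \tag{11}$$

*where one may take $C_2=1176$.*

Both statements are proved in Section VII-C.

## VI. Comparison to earlier proofs

We know of no proof of Theorems 2 and 3 other than that of [1]. One could, however, substitute another recovery theorem into that proof, so we compare with those options too. Write $h=x^\sharp-x$ for the error and $S$ for the support of $x$, and let $h_S$ be $h$ with the entries outside $S$ set to zero. The common starting point is the pair of elementary inequalities

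$$\|Ah\|_2\le2\varepsilon,\qquad\|h_{S^c}\|_1\le\|h_S\|_1,$$

called the tube and cone constraints in [3]. Table I lists what each proof needs after that.

TABLE I
FROM THE TUBE AND CONE CONSTRAINTS TO STABLE RECOVERY

| proof | hypothesis | remaining steps |
|---|---|---|
| Candès, Romberg and Tao [3] | $\delta_{3r}+3\delta_{4r}<2$ | sort into blocks; compare consecutive blocks; bound $\Vert Ah\Vert_2$ blockwise; bound the tail of $h$ separately |
| Candès [4] | $\delta_{2r}<\sqrt2-1$ | sort into blocks; compare consecutive blocks; bound cross terms by polarization; recombine head and tail |
| Cai and Zhang [9] | $\delta_{tr}<\sqrt{(t-1)/t}$, $t\ge4/3$ | threshold the tail; decompose a polytope by induction; apply a quadratic identity with tuned parameters |
| Section VII-A | $\delta_1+3\delta_{4r}<2$ | sample $h_{S^c}$; take expectations in (3) |

The threshold in [9] is sharp. We make no such claim for Theorem 1, and the risk bounds do not need it.

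The sampling lemma of [7] is also short, but applying it directly does not cover the matrices allowed in [1]. It samples all of $h$ and expands both sides of the lower bound in (3). With $\delta=\delta_{4r}$, it gives

$$\|Ah\|_2^2\ge(1-\delta)\|h\|_2^2-\frac{2\delta}{4r-1}\|h\|_1^2.$$

The cone constraint yields $\|h\|_1^2\le4r\|h\|_2^2$. The resulting coefficient of $\|h\|_2^2$ is at most $1-3\delta$, which is negative at $\delta=0.4$. Keeping $h_S$ exact uses up a quarter of the $4r$ available coordinates, but it cuts the bound on the squared $\ell_1$ mass being sampled by a factor of four. This leaves enough room to treat one side of (3) by Jensen's inequality alone. The split in [8] is used differently: it leads to a convex hull inclusion, proved by duality, at a sparsity level that is a large multiple of $r$.

## VII. Proofs

We drop the subscript from $\mathbb{E}_\theta$. The standard basis vectors are $e_j$, and $\preceq$ is the positive semidefinite order.

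### A. Stable recovery

*Proof of Theorem 1.* Let $h=x^\sharp-x$, let $S$ be the support of $x$, and put $L=\|h_{S^c}\|_1$. Both $x$ and $x^\sharp$ are feasible for (4), so $\|Ah\|_2\le2\varepsilon$ and $\|x^\sharp\|_1\le\|x\|_1$. Hence

$$L=\|x^\sharp\|_1-\|x^\sharp_S\|_1\le\|x\|_1-\|x^\sharp_S\|_1\le\|h_S\|_1\le\sqrt r\,\|h\|_2. \tag{12}$$

Let $V$ equal $L\operatorname{sgn}(h_j)e_j$ with probability $|h_j|/L$ for each $j\notin S$, and let $V=0$ if $L=0$. Then $\mathbb{E}V=h_{S^c}$ and $\|AV\|_2^2\le(1+\delta_1)L^2$. With independent copies $V_1,\dots,V_{3r}$ of $V$, set

$$H\triangleq h_S+\frac{V_1+\dots+V_{3r}}{3r}.$$

This vector is always $4r$-sparse, and its mean is $h$. Since $\delta_{4r}<1$,

$$\begin{aligned}
(1-\delta_{4r})\|h\|_2^2&\le(1-\delta_{4r})\,\mathbb{E}\|H\|_2^2\le\mathbb{E}\|AH\|_2^2&&\text{(Jensen, then (3))}\\
&=\|Ah\|_2^2+\frac{\mathbb{E}\|AV\|_2^2-\|\mathbb{E}AV\|_2^2}{3r}&&\text{(variance of an average)}\\
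&\le4\varepsilon^2+\frac{1+\delta_1}{3}\|h\|_2^2.&&\text{(by (12))}
\end{aligned}$$

Rearranging gives (5). □

Lemma 1, stated and proved in Section VII-D, turns this into a bound on mean squared error. It remains to check its hypotheses in each model.

### B. Sparse Gaussian location model

*Proof of Proposition 1.* Applying (3) to $\theta$ and to each $e_j$,

$$\mathbb{E}\|AU_i\|_2^2=\|A\theta\|_2^2+\sigma^2\sum_{j=1}^d\|Ae_j\|_2^2\le(1+\delta_k)\,d(B^2+\sigma^2)\le\frac{sP}{\alpha^2}.\qquad\square$$

*Proof of Theorem 2.* Divide the columns of $A$ arbitrarily into $\lceil d/k\rceil$ submatrices $A_\ell$ of at most $k$ columns each. By (3), each has squared operator norm at most $1+\delta_k$, so

$$AA^{\mathsf T}=\sum_\ell A_\ell A_\ell^{\mathsf T}\preceq(1+\delta_k)\lceil d/k\rceil I_s.$$

By (6), the vector $y-A\theta$ is centered Gaussian with covariance

$$\frac{\sigma^2}{n}AA^{\mathsf T}+\frac{\sigma_{\mathrm n}^2}{\alpha^2n^2}I_s\preceq\left(\frac{\sigma^2}{n}(1+\delta_k)^2\left\lceil\frac dk\right\rceil+\frac{\sigma_{\mathrm n}^2}{\alpha^2n^2}\right)I_s=\frac{\varepsilon^2}{2s}I_s,$$

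where the equality follows from (7) and (8). Lemma 1 with $x=\theta$ and $r=k$ now gives

$$\mathbb{E}\|\hat\theta-\theta\|_2^2\le30\varepsilon^2+4B^2d\,e^{-0.15s}.$$

In (8) we have $(1+\delta_k)^2\le1.96$ and $s\lceil d/k\rceil\le2Cd\log(d/k)$. Since $30\cdot2\cdot1.96\cdot2<236$, this proves (9). □

### C. Sparse product Bernoulli model

These two proofs complete the outline in [1, Sec. VII-B].

*Proof of Proposition 2.* The number $M$ of ones in $U_i$ has mean and variance at most $k$. The vector $U_i$ is a sum of $\lceil M/k\rceil\le(M+k)/k$ vectors that are $k$-sparse with entries in $\{0,1\}$. By (3), $A$ maps each of them to a vector of norm at most $\sqrt{(1+\delta_k)k}$. The triangle inequality gives

$$\mathbb{E}\|AU_i\|_2^2\le(1+\delta_k)\frac{\mathbb{E}(M+k)^2}{k}\le(1+\delta_k)(4k+1)\le\frac{sP}{\alpha^2}.\qquad\square$$

*Proof of Theorem 3.* Let $N$ be the total number of ones in all the samples. Then $\|\bar U\|_0\le N$ and $\mathbb{E}\,2^N=\prod_j(1+\theta_j)^n\le e^{nk}$. By Markov's inequality,

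$$\Pr\{\|\bar U\|_0>2nk\}\le(e/4)^{nk}\le e^{-0.38nk}.$$

By (6) and (10), $y-A\bar U\sim\mathcal N(0,\frac{\varepsilon^2}{2s}I_s)$, so Lemma 1 applies with $x=\bar U$ and $r=2nk$. Also $\mathbb{E}\|\bar U-\theta\|_2^2=\frac1n\sum_j\theta_j(1-\theta_j)\le k/n$. Therefore

$$\begin{aligned}
\mathbb{E}\|\hat\theta-\theta\|_2^2&\le2\,\mathbb{E}\|\hat\theta-\bar U\|_2^2+2\,\mathbb{E}\|\bar U-\theta\|_2^2\\
&\le60\varepsilon^2+2d\left(e^{-0.38nk}+e^{-0.15s}\right)+\frac{2k}{n}.
\end{aligned}$$

Finally, $\varepsilon^2=2(1+\delta_k)^2(4k+1)\frac{\sigma_{\mathrm n}^2}{n^2P}\le19.6\,\frac{k\sigma_{\mathrm n}^2}{n^2P}$, and $60\cdot19.6=1176$. □

### D. Auxiliary lemma

**Lemma 1.** *Suppose that $\delta_{4r}\le0.4$. Let $x$ be a random or fixed vector in $Q=[a,b]^d$, and let $y=Ax+R$, where $R\sim\mathcal N(0,\Sigma)$ and $\Sigma\preceq\frac{\varepsilon^2}{2s}I_s$. Then the estimate $\hat\theta$ computed from $y$ as in Section III satisfies*

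$$\mathbb{E}\|\hat\theta-x\|_2^2\le30\varepsilon^2+(b-a)^2d\left(\Pr\{\|x\|_0>r\}+e^{-0.15s}\right).$$

*Proof.* If $\|x\|_0\le r$ and $\|R\|_2\le\varepsilon$, then (4) is feasible and Theorem 1 applies. Clamping moves no entry farther from the corresponding entry of $x$, so $\|\hat\theta-x\|_2^2\le30\varepsilon^2$. In every other case $\|\hat\theta-x\|_2^2\le(b-a)^2d$, because both points lie in $Q$.

Now $R$ is distributed as $\Sigma^{1/2}G$ with $G\sim\mathcal N(0,I_s)$, and $\mathbb{E}\,e^{\|G\|_2^2/4}=2^{s/2}$. By Markov's inequality,

$$\Pr\{\|R\|_2>\varepsilon\}\le\Pr\{\|G\|_2^2>2s\}\le(2/e)^{s/2}\le e^{-0.15s}.$$

A union bound over the two exceptional events completes the proof. □
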